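# A Sharp Threshold for the Collapse of Bayesian Prediction under Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular foundation models are pretrained to imitate Bayesian prediction from IID rows, but how many repeated measurements can that rule tolerate? We answer this for the Dirichlet process mixture of normals, a standard prior that is nearly minimax on IID data. With $r$ independent readings at each of $m$ inputs in $d$ dimensions, the exact rule is consistent as $m\to\infty$ if $(d-2)(r-1)<2$. If $(d-2)(r-1)>2$, its prediction at fresh inputs converges to the prior mean, whatever the regression function. In five dimensions, a second reading therefore erases everything that the first one taught. We also locate the threshold when $r$ grows with $m$, and show that the collapse persists when almost all prior mass is moved to the truth. The threshold follows a general law. Countable prior weights $\pi_k$ guarantee consistency for every model exactly when $\sum_k\pi_k^{1/r}<\infty$. A finite-sample bound extends the sufficient condition to arbitrary priors and is sharp for the mixture. Finally, we prove that resetting the row count, or counting each input once, restores consistency of the predictive distribution.

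## 1 Introduction

Many tabular foundation models (TFMs) are prior-data fitted networks (PFNs). Their pretraining loss is minimized by the posterior predictive distribution of a model with IID rows (Müller et al., 2022; Hollmann et al., 2025). Experiments, however, often measure one input, or *site*, several times. Liu et al. (2026) found that supplying these *readings* as separate rows can make TFMs worse at unmeasured inputs. They also identified a defect in the pretraining target: with $r$ readings per site, the IID posterior raises the covariate likelihood to the power $r$.

Their theory exhibits harm in purpose-built models. One has a weak covariate cue and low noise. Another has finitely many plateaus, and its harm fades exponentially as sites are added. This leaves open whether standard priors are affected, whether more sites always repair the damage, and why irrelevant features aggravate it.

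Work on powered likelihoods does not settle these questions. Exponents below one are safe under a prior-mass condition (Bhattacharya et al., 2019). Any fixed exponent is asymptotically immaterial for prediction if the posterior concentrates (McLatchie et al., 2024), but concentration is what repetition puts in doubt. The failures found by Grünwald and van Ommen (2017) and Kobialka et al. (2026) concern truths outside the model, whereas ours lie in its Kullback–Leibler support. We ask:

> *How many readings per site can exact IID inference tolerate, and which property of the prior sets the limit?*

We first find the limit for the Dirichlet process mixture of normals (Section 3), a standard prior for regression through the joint density (Müller et al., 1996). Ties are known to mislead bandwidth selection (Silverman, 1986), and covariates can dominate the clustering in such mixtures (Wade et al., 2014). We prove a phase transition. Below an explicit boundary in $(m,r,d)$, the rule learns every bounded regression function. Above it, the rule learns none.

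We then explain the boundary for *arbitrary priors* (Section 4). The relevant quantity is the prior's Rényi entropy of order $1/r$. Sums of fractional powers of prior masses are classical sufficient conditions for consistency (Barron and Cover, 1991; Walker, 2004; Zhang, 2006; Xing and Ranneby, 2009), and our upper bounds adapt those arguments. The new points are that the number of readings dictates the power, that the resulting condition is necessary for countable priors, and that it gives the exact boundary for the mixture.

Finally, we establish which corrections restore consistency (Section 5). Repetition harm is thus more than a small-sample effect: it can be total, and it can persist with unlimited sites.

## 2 Setup and Prediction Rules

**Observation protocol.** Let $p_0(x,y)=p_0(x)p_0(y\mid x)$ be the true density and $f(x)=\mathbb E(Y\mid X=x)$. Sites $X_1,\dots,X_m$ are IID from $p_0(x)$. Given the sites, the readings $Y_{ij}\sim p_0(\cdot\mid X_i)$, $j\le r$, are independent. The table $D$ has $n=mr$ rows $Z_{ij}=(X_i,Y_{ij})$.

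**Posteriors.** Let $\Pi$ be a prior on joint densities $p_\theta$ with regression functions $f_\theta$. Put $L_X=\prod_ip_\theta(X_i)$, $L_Y=\prod_{i,j}p_\theta(Y_{ij}\mid X_i)$ and $L=L_X^rL_Y$. For $1\le b\le r$, define
$$
\Pi_b(d\theta\mid D)\propto L(\theta)^{b/r}\,\Pi(d\theta).
$$
This weighs the table as if it had $mb$ rows. The *IID posterior* is $\Pi_r$. The case $b=1$ is a Bayesian analogue of the count reset of Liu et al. (2026). The posterior that matches the protocol is $\Pi_{\rm rep}\propto\Pi\,L_XL_Y$.

**Prediction target.** A posterior gives the predictive density $\hat p=\int p_\theta\,\Pi(d\theta\mid D)$ and the predictor
$$
\hat f(x)=\frac{\int p_\theta(x)f_\theta(x)\,\Pi(d\theta\mid D)}{\hat p(x)}.
$$
The query enters the likelihood once, as it does in the target of PFN pretraining (Kobialka et al., 2026). With $\Pi_r$, we call this the *IID rule*.

Let $X_*\sim p_0(x)$ be a fresh input. A rule is *consistent* if $\hat f(X_*)-f(X_*)\to0$ in probability. It is *consistent in distribution* if $\int\psi(y)\{\hat p(y\mid X_*)-p_0(y\mid X_*)\}\,dy\to0$ in probability for every bounded measurable $\psi$.

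## 3 When Repetition Erases the Signal

**The prior.** Write $\phi_t$ for the $N(0,t^2)$ density and $\phi_\tau(x)=\prod_{k=1}^d\phi_{\tau_k}(x_k)$. The mixture prior is
$$
p_\theta(x,y)=\int\phi_\tau(x-\mu)\,\phi_\sigma(y-\eta)\,G(d\mu,d\eta),\qquad G\sim\mathrm{DP}(\alpha H),\quad H=N(0,I_{d+1}).
\tag{1}
$$
Independently of $G$, the variables $\tau_1^{-\kappa},\dots,\tau_d^{-\kappa},\sigma^{-\kappa}$ are IID Gamma with shape $a$ and rate $\lambda$. The constants $\alpha,a,\lambda,\kappa>0$ are fixed, and $\kappa=2$ is the usual inverse-gamma choice. This is a structural causal model in which a latent class generates each column with independent noise. On IID data with $\kappa\le d+1$, its posterior attains the minimax rate for regular Hölder densities, adaptively and up to logarithms (Shen et al., 2013, Theorem 1).

**The truth.** Assume that $X\in[0,1]^d$, and that $p_0(x)$, $p_0(y\mid x)$, $|f(x)|$ and $\mathbb Ee^{|Y|/M}$ are bounded by a constant $M$. No smoothness is required.

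**Theorem 1 (Repetition threshold).** *Let $m\ge2$ and $r\ge1$ vary so that $n=mr\to\infty$, and put*
$$
\Lambda=\frac d\kappa\Big(1-\frac1r\Big)\frac{\log n}{\log m}.
$$

*(a) If $\limsup\Lambda<1$, the IID rule for (1) is consistent, and consistent in distribution.*

*(b) If $\liminf\Lambda>1$, there is $c>0$ such that, with probability tending to one,*
$$
\int\hat f(x)^2\,p_0(x)\,dx\le n^{-c}.
$$
*This also holds for the prior $(1-\varepsilon)\Pi_0+\varepsilon\Pi$, for any fixed $\varepsilon\in(0,1)$ and any prior $\Pi_0$ under which $p_\theta(x)$ and $|f_\theta|$ are uniformly bounded.*

The two parts are proved in Appendices B and C. With predictions clipped to $[-M,M]$, the mean squared error tends to zero in case (a). In case (b) it tends to $\mathbb Ef(X)^2$, the error of ignoring the table. Since $r=1$ always falls under (a), discarding the extra readings would give vanishing error.

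For $\kappa=2$ and fixed $r$, the boundary is $(d-2)(r-1)=2$. Allowing $r$ to grow gives the following picture, for any $\epsilon>0$.

| Dimension | Consistent | Collapses to the prior mean |
|---|---|---|
| $d=1$ | $r\le m^{1-\epsilon}$ | $r\ge m^{1+\epsilon}$ |
| $d=2$ | $r$ bounded | $r\ge m^{\epsilon}$ |
| $d=3$ | $r\le2$ | $r\ge4$ |
| $d=4$ | $r=1$ | $r\ge3$ |
| $d\ge5$ | $r=1$ | $r\ge2$ |

**Why the rule collapses.** Giving each site its own class costs about $\log m$ in log probability per row. It also allows bandwidths of order $n^{-1/\kappa}$. After paying for the class locations, this gains $(d/\kappa)(1-1/r)\log n$ per row. The number $\Lambda$ is the ratio of gain to cost. When $\Lambda>1$, the fitted classes fill a vanishing fraction of the input space. A fresh input is then assigned to a new class, whose response has prior mean zero.

**Irrelevant features and coverage.** The threshold involves the number of columns, not the number that affect $f$. With $\kappa=2$ and four readings, a one-dimensional problem is learned consistently. Appending two independent uniform columns makes it collapse, although each column has its own bandwidth. Adding sites at a fixed count removes the failure when $d\le2$, but need not when $d\ge3$.

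These patterns resemble the experiments of Liu et al. (2026). For $d=1$ and $\kappa=2$, the equation $\Lambda=1$ gives $r\approx17$ at $m=12$, and $m\approx56$ at $r=64$. They observe harm starting between 8 and 32 readings at 12 sites. At 64 readings, TabPFN-v3's one-dimensional harm has nearly disappeared by 48 sites, while harm in 8 to 11 dimensions remains at 96. The comparison is only suggestive, because the theorem is asymptotic and those networks use other priors.

**Knowing the truth does not protect the rule.** In (b), $\Pi_0$ may be the point mass at $p_0$. Nor is the collapse an artifact of defining the posterior on tables with ties, which have probability zero. The rule for (1) is continuous in the table and the query. It is therefore the only continuous minimizer of the population pretraining loss.

## 4 Prior Entropy Sets the Tolerated Count

With one reading per site, a countable prior is consistent at every model to which it gives positive mass (Doob, 1949). The next result determines exactly when this guarantee survives repetition.

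**Theorem 2 (Countable priors).** *Let $\pi_1,\pi_2,\dots$ be positive weights with sum one, and fix $r\ge1$.*

*(a) If $\sum_k\pi_k^{1/r}<\infty$, then for every model $(p_k)$ containing $p_0$, the IID posterior mass of $\{k:p_k=p_0\}$ tends to one in probability as $m\to\infty$.*

*(b) Suppose $\sum_k\pi_k^{1/r}=\infty$. Let $p_0$ have $X$ uniform on $[0,1]$ and $Y\mid X\sim\mathrm{Bernoulli}(f(X))$, for any measurable $f:[0,1]\to[0,1]$. There is a model with $p_1=p_0$ and finite evidence for every table such that, for every $m$,*
$$
\Pr\Big\{\sup_x|\hat f(x)-\tfrac12|\le2^{-n}\Big\}\ge1-e^{-m}.
$$

For example, weights $\pi_k\propto k^{-\beta}$ guarantee consistency exactly when $r<\beta$. The sum is finite precisely when the Rényi entropy of order $1/r$ is finite, for $r\ge2$.

**Arbitrary priors.** For general priors we group similar densities. It helps to record only the part of a row that we wish to predict. A *summary* is $T=(X,B)$, where $B$ is either $Y$ or a random sign with $\mathbb E(B\mid X,Y)=\psi(Y)$ for a fixed $|\psi|\le1$. Let $p_\theta^T$ be its density. The summary is used only in the analysis; the posterior sees the whole table.

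A *$\delta$-cover* is a countable measurable partition $(A_k)$ of the parameter space, with functions $u_k$ such that every $\theta\in A_k$ satisfies
$$
p_\theta^T\le u_k\ \text{ on }\{p_0^T>0\},\qquad\int_{\{p_0^T>0\}}(u_k-p_\theta^T)\le\delta.
$$
Let $S_s(\delta)$ be the infimum of $\log\sum_k\Pi(A_k)^{1/s}$ over $\delta$-covers. Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Theorem 3 (Finite-sample bound).** *Let $1\le b\le r$ and $b<s\le2b$. Whenever the right side is finite, $\Pi_b$ is almost surely well defined, and*
$$
\frac{s-b}{2s}\,\mathbb E\!\int h^2(p_\theta^T,p_0^T)\,\Pi_b(d\theta\mid D)\le2\delta+\frac{S_s(\delta)}m+\inf_Q\Big\{\int\mathrm{KL}(p_0\|p_\theta)\,dQ+\frac{\mathrm{KL}(Q\|\Pi)}{mb}\Big\},
\tag{2}
$$
*where $Q$ ranges over probability measures on the parameter space.*

Both proofs are in Appendix A. Theorem 2(a), and Theorem 3 with $B=Y$, allow arbitrary dependence among the readings at a site. They therefore also cover exact copies and shared unit effects.

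**Gain and cost.** Raising $b$ lowers the last term of (2), which is the price of finding the truth in the prior. It also forces $s$ upward, which raises the entropy term, and that term is divided only by the number of sites.

For the mixture, bandwidths that resolve $N$ cells contribute about $N^{1-1/s}$ to $S_s$, while their prior probability subtracts about $N^{\kappa/d}/s$. Requiring the difference to be $o(m)$, with $s$ slightly above $r$, leads to $\Lambda<1$. Theorem 1(b) shows that this criterion loses nothing in the exponent.

## 5 Remedies and Their Limits

**Proposition 4 (Corrections).** *For the prior (1), any $d$ and $\kappa$, and $m\to\infty$:*

*(a) The rule based on $\Pi_1$ is consistent in distribution for every sequence of counts $r$.*

*(b) For fixed $r$, the rule based on $\Pi_{\rm rep}$ is consistent in distribution, and the IID rule applied to the $m$ site means is consistent.*

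*Moreover, for every prior $\Pi$ with atomless covariate laws:*

*(c) There is a prior $\Pi^\sharp$ on joint laws whose IID rule at fresh inputs equals the rule based on $\Pi_{\rm rep}$. On tables without ties, it equals the original IID rule.*

The proof is in Appendix B.4.

**Count reset is safe, but its guarantee ignores extra readings.** At $b=1$, the right side of (2) does not depend on $r$. This parallels the finding of Liu et al. (2026) that resetting the count removes gains along with harm.

**An exact repair must recognize ties.** Part (c) uses the observation of Antoniak (1974) that a discrete random measure counts each distinct value once. The repaired rule agrees with the original away from ties and differs at ties in the collapse regime. It is therefore discontinuous in the expanded table.

**Lighter bandwidth tails postpone the collapse.** Taking $\kappa=d+1$ keeps the IID guarantee of Shen et al. (2013) and tolerates $r\le m^{1/d-\epsilon}$. Every choice $\kappa\le d+1$ collapses once $r\ge m^{1/d+\epsilon}$.

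## 6 Discussion

**Interpretation.** A prior that can fit sharp covariate structure can explain repeated sites by memorizing them. If its responses share the same latent classes, it then has no reason to transfer information between inputs. The entropy of order $1/r$ measures how much prior mass is available for such explanations.

**Design implications.** IID performance does not reveal this weakness, since an arbitrarily small prior component can cause it. The discontinuity of the exact repair supports the proposal of Liu et al. (2026) to give networks site counts as explicit inputs.

**Future directions.** Our results concern exact inference, and they do not decide the boundary $\Lambda\to1$. The collapse is proved for the predictor targeted by PFNs, which conditions on the query covariates. The predictor that omits this update, and the thresholds of the neural and tree priors used in current TFMs, remain to be determined.

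---

# Supplementary Materials

## A Proofs for general priors

Put $R_\theta=\prod_{i,j}(p_\theta/p_0)(Z_{ij})$. Let $T_{ij}$ be the summary of row $Z_{ij}$, with any signs drawn independently given the table. Independence across sites and the arithmetic–geometric mean inequality within sites give, for $v\ge0$,
$$
\mathbb E\prod_{i,j}v(T_{ij})^{1/r}\le\{\mathbb Ev(T_{11})\}^m.
\tag{3}
$$

### A.1 Countable priors

**Proof of Theorem 2(a).** By (3), $\mathbb ER_k^{1/r}\le1$ and $\mathbb ER_k^{1/(2r)}\le(\int\sqrt{p_kp_0})^m$. Hence $R_k\to0$ in probability whenever $p_k\ne p_0$. Subadditivity of $t\mapsto t^{1/r}$ gives
$$
\mathbb E\Big(\sum_{k>K}\pi_kR_k\Big)^{1/r}\le\sum_{k>K}\pi_k^{1/r},
$$
which is small for large $K$, uniformly in $m$. Thus $\sum_{k:p_k\ne p_0}\pi_kR_k\to0$ in probability. The true index contributes a fixed positive amount to the normalizer. ∎

**Proof of Theorem 2(b).** We use spiked alternatives, in the spirit of the counterexample of Barron et al. (1999). Divergence forces $r\ge2$. Put $w_k=\pi_k^{1/r}$. Since $w_k\to0$ and $\sum w_k=\infty$, there are disjoint finite sets $I_m\subset\{2,3,\dots\}$, $m\ge1$, with
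$$
m8^m\le\sum_{k\in I_m}w_k\le m8^m+1,\qquad\max_{k\in I_m}w_k\le4^{-m}(m8^m+1)^{-2}.
$$
In particular, $\sum_{k\in I_m}w_k^{3/2}\le2^{-m}$.

For $k\in I_m$, put $a_k=w_k^{1/m}/8$. Choose sets $U_k\subset[0,1]$ of measure $a_k$ that are mutually independent under Lebesgue measure, and let
$$
p_k(x)=\tfrac12+\mathbf 1_{U_k}(x)/(2a_k).
$$
Give all remaining indices $k\ge2$ the uniform covariate density. Under every $k\ge2$, let $Y$ be a fair coin independent of $X$.

The evidence is finite. Indeed, for $N$ rows, $m\ge2N$ and $k\in I_m$, we have $\pi_k\sup p_k^N\le\pi_ka_k^{-N}\le8^Nw_k^{3/2}$, which is summable.

Now draw $m$ sites. The events $\{X_1,\dots,X_m\in U_k\}$, $k\in I_m$, are independent, and their probabilities $8^{-m}w_k$ sum to at least $m$. So one of them occurs with probability at least $1-e^{-m}$. For that $k$,
$$
\pi_kL(k)\ge\pi_k(4a_k)^{-n}=2^n,\qquad p_k(x)\ge\tfrac12\ \text{ for all }x.
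$$
Only index 1 predicts anything other than $1/2$, and $\pi_1L(1)p_1(x)\le1$. Hence $|\hat f(x)-1/2|\le2^{-n}$. ∎

### A.2 The finite-sample bound

**Proof of Theorem 3.** Fix a $\delta$-cover and a measure $Q$ for which the corresponding terms are finite. Put $\gamma=b/s\in[1/2,1)$ and
$$
I_k=\int_{A_k}R_\theta^{b/r}\,d\Pi,\qquad I=\sum_kI_k,\qquad\rho_k=\int u_k^\gamma(p_0^T)^{1-\gamma}\le1+\delta.
$$

*Upper bound on the evidence.* Given all summaries, the readings are independent. Therefore
$$
\mathbb E\{R_\theta\mid(T_{ij})\}\le\prod_{i,j}(p_\theta^T/p_0^T)(T_{ij}).
$$
Apply Jensen's inequality to the powers $b/r$ and $1/s$, and then (3) with $v=(u_k/p_0^T)^\gamma$. This gives
$$
\mathbb EI_k^{1/s}\le\Pi(A_k)^{1/s}\rho_k^m.
\tag{4}
$$
Thus $I<\infty$ almost surely, and cells with $\rho_k=0$ can be discarded.

*Lower bound on the evidence.* Jensen's inequality gives $\log I\ge(b/r)\int\log R_\theta\,dQ-\mathrm{KL}(Q\|\Pi)$. Hence $I>0$ almost surely, and
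$$
-\mathbb E\log I\le mb\int\mathrm{KL}(p_0\|p_\theta)\,dQ+\mathrm{KL}(Q\|\Pi).
\tag{5}
$$

*Combining the bounds.* By Jensen's inequality and subadditivity,
$$
ms\sum_k\frac{I_k}I(-\log\rho_k)\le\log\sum_kI_k\rho_k^{-ms}-\log I\le s\log\sum_kI_k^{1/s}\rho_k^{-m}-\log I.
$$
Take expectations, use (4) and (5), and divide by $ms\ge mb$:
$$
\mathbb E\sum_k\frac{I_k}I(-\log\rho_k)\le\frac1m\log\sum_k\Pi(A_k)^{1/s}+\int\mathrm{KL}(p_0\|p_\theta)\,dQ+\frac{\mathrm{KL}(Q\|\Pi)}{mb}.
\tag{6}
$$

*Passing to Hellinger distance.* Fix $\theta\in A_k$ and write $p=p_0^T$. Let $u$ equal $u_k$ on $\{p>0\}$ and $p_\theta^T$ elsewhere. Then $\int u\le1+\delta$ and $h^2(u,p_\theta^T)\le\delta$. The weighted arithmetic–geometric mean inequality $u^\gamma p^{1-\gamma}\le2(1-\gamma)\sqrt{up}+(2\gamma-1)u$ rearranges to
$$
(1-\gamma)(\sqrt u-\sqrt p)^2\le\gamma u+(1-\gamma)p-u^\gamma p^{1-\gamma}.
$$
Integrating gives $(1-\gamma)h^2(u,p)\le1+\delta-\rho_k\le\delta-\log\rho_k$. By the triangle inequality,
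$$
\tfrac12(1-\gamma)\,h^2(p_\theta^T,p)\le2\delta-\log\rho_k.
$$
Since $I_k/I$ is the posterior mass of $A_k$, (6) proves (2). ∎

## B Consistency below the threshold

We use three standard facts about the Dirichlet process (Ghosal and van der Vaart, 2017, Chapter 4).

1. The masses of a finite partition $(E_j)$ are Dirichlet with parameters $\alpha H(E_j)$.
2. Since $H$ has full support, the process has full weak support.
3. Draws $\zeta_1,\zeta_2,\dots$ from $G$ are exchangeable and follow the Pólya urn: given the first $n$, the next has law $(\alpha H+\sum_{l\le n}\delta_{\zeta_l})/(\alpha+n)$.

Attach a latent atom $\zeta_l=(\mu_l,\eta_l)$ to each row $l$, and call rows that share an atom a *class*. Given the table, the classes and the bandwidths, the $\mu$ and $\eta$ of a class $\mathcal C$ are independent, and
$$
\eta\sim N\Big(\frac{|\mathcal C|}{|\mathcal C|+\sigma^2}\,\bar Y_{\mathcal C},\ \frac{\sigma^2}{|\mathcal C|+\sigma^2}\Big).
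\tag{7}
$$
Throughout, $\xi$ denotes a standard normal variable or vector.

### B.1 Entropy of the mixture prior

**Lemma 5.** *Take any sign summary and $\delta\in(0,1)$. There is $C_d$ depending only on $d$, and there are $C,c>0$ not depending on $s$, such that for all $s>1$,*
$$
S_s(C_d\delta)\le C\log(es)+\sup_{N\ge1}\Big\{CN^{1-1/s}\log^2(eN)-\frac csN^{\kappa/d}\Big\}.
$$

**Proof.** The constants $C,c$ may depend on $\delta$, $d$ and the prior.

*One coordinate.* Give a bandwidth level $0$ if it is at least $1/\delta$. Give it level $l\ge1$ if it lies in $[t_l,(1+\delta)t_l)$, where $t_l=\delta^{-1}(1+\delta)^{-l}$. At each level we partition the locations and bound the kernel on each piece.

At level $0$, use the single piece $\mathbb R$ and the envelope $v\equiv\delta$. At level $l\ge1$, choose $K$ with $\Pr(\xi>K/2)\le\delta$. Cut $[-Kt_l,1+Kt_l]$ into intervals of length at most $\delta t_l$, and add the two remaining half-lines. This takes at most $C(1+\delta)^l$ pieces. On a piece $E$, use
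$$
v(x)=(1+\delta)\sup_{\mu\in E}\phi_{(1+\delta)t_l}(x-\mu).
$$
For a bounded piece, $\int_{\mathbb R}v\le(1+\delta)^2$. For a half-line, $\int_0^1v\le2\delta$. In every case, $v$ dominates each kernel with that level and a location in the piece, and exceeds it by at most $3\delta$ in $L^1[0,1]$.

*Cells for the atoms.* Fix the levels $l=(l_1,\dots,l_d)$ and put $N_l=\prod_k(1+\delta)^{l_k}$. An atom produces the sign $\pm1$ with probability $(1\pm\bar\psi)/2$, where $\bar\psi=\mathbb E\psi(\eta+\sigma\xi)$. Cut the range $[-1,1]$ of $\bar\psi$ into $\lceil2/\delta\rceil$ intervals of length at most $\delta$, and bound both sign probabilities by their suprema on each interval.

Taking products gives $J\le CN_l$ cells $E_j$ of atoms, with envelopes $v_j$ on $[0,1]^d\times\{\pm1\}$. Each $v_j$ exceeds the kernel of any atom in its cell by at most $(1+3\delta)^{d+1}-1$ in $L^1$. The cells depend on $\sigma$, but the envelopes do not.

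*Rounding the weights.* Put $w_j=G(E_j)$ and $t=\delta/J$. Let $\nu_j$ be the least nonnegative integer with $w_j\le\bar w_j:=t(1+\delta)^{\nu_j}$. Then $\nu_j\le C\log(eJ)$ and $\sum_j(\bar w_j-w_j)\le2\delta$. Partition the parameter space according to $(l,\nu)$, with envelope $\sum_j\bar w_jv_j$. This is a $C_d\delta$-cover.

*Prior masses.* Given $\sigma$, write $w_j=g_j/g$. Here the $g_j$ are independent Gamma variables with shapes $\alpha H(E_j)$ and rate one, and their sum $g$ is independent of $(w_j)$. Markov's inequality gives
$$
\Pr(g_j>t)\le\frac{\mathbb E(1-e^{-g_j/t})}{1-e^{-1}}\le2\alpha H(E_j)\log(1+1/t).
$$
For any set $\mathcal J$ of cells,
$$
\Pr(w_j>t\text{ for all }j\in\mathcal J)\,\Pr(g>1)\le\prod_{j\in\mathcal J}\Pr(g_j>t).
$$
Let $h_j\ge H(E_j)$ be the base mass of the $\mu$-box of cell $j$. It does not depend on $\sigma$, and $\sum_jh_j\le C$. Averaging over $\sigma$ gives
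$$
\Pi(\nu\mid l)\le C\prod_{j:\nu_j\ge1}\{Ch_j\log(eJ)\}.
$$
By concavity, $\sum_jh_j^{1/s}\le CJ^{1-1/s}$. Therefore
$$
\sum_\nu\Pi(\nu\mid l)^{1/s}\le C\prod_j\{1+Ch_j^{1/s}\log^2(eJ)\}\le C\exp\{CN_l^{1-1/s}\log^2(eN_l)\}.
$$

*Summing over levels.* Put $V_l=\sum_k(1+\delta)^{\kappa l_k}$. Gamma tails give $\Pi(l)\le Ce^{-2cV_l}$. We have $V_l\ge N_l^{\kappa/d}$ and $\sum_le^{-cV_l/s}\le(Cs)^d$. Use one factor $e^{-cV_l/s}$ of $\Pi(l)^{1/s}$ for each of these two bounds. ∎

### B.2 Prior mass near the truth

**Lemma 6.** *For every $\epsilon>0$, $\Pi\{\theta:\mathrm{KL}(p_0\|p_\theta)<2\epsilon\}>0$.*

**Proof.** Assume $\epsilon\le1/2$, and let $G_0=(1-\epsilon)P_0+\epsilon H$. Let $\theta_t$ have mixing measure $G_0$ and all bandwidths equal to $t\le1$. As $t\downarrow0$, $p_{\theta_t}$ converges almost everywhere to the density of $G_0$. Also $p_{\theta_t}(z)\ge c\epsilon e^{-|z|^2/2}$. Since $p_0$ is bounded and has a second moment, the reverse Fatou lemma gives
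$$
\limsup_{t\downarrow0}\mathrm{KL}(p_0\|p_{\theta_t})\le-\log(1-\epsilon)<2\epsilon.
$$
Fix $t$ with divergence below $2\epsilon$. Suppose $\theta^{(j)}\to\theta_t$, with weak convergence of the mixing measures. The densities then converge pointwise, and tightness gives a common lower bound $ce^{-C|z|^2}$. The reverse Fatou lemma shows that the divergence is upper semicontinuous at $\theta_t$. It is therefore below $2\epsilon$ on a neighborhood, which has positive prior mass. ∎

Taking $Q$ to be $\Pi$ conditioned on this set shows that the infimum in (2) tends to zero as $m\to\infty$, uniformly in $b\ge1$.

### B.3 Proof of Theorem 1(a)

The hypothesis forces $m\to\infty$. By passing to subsequences, we may assume that $r$ is constant or tends to infinity. Fix $\delta$.

If $r$ is constant, then $d(1-1/r)<\kappa$. Choose $s\in(r,2r]$ with $d(1-1/s)<\kappa$. Lemma 5 bounds $S_s(C_d\delta)$ by a constant.

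If $r\to\infty$, then $\kappa>d$ and eventually $r\le m^{(1-\epsilon)(\kappa/d-1)}$ for some $\epsilon\in(0,1)$. Take $s=2r$. For $N\le m^{1-\epsilon/2}$, the expression in braces in Lemma 5 is uniformly at most $o(m)$. For larger $N$, we have $N^{\kappa/d}/r\ge N^{1+\epsilon'}$ for a fixed $\epsilon'>0$, so the expression is negative when $m$ is large. Thus $S_s(C_d\delta)=o(m)$.

Apply Theorem 3 with $b=r$, let $m\to\infty$, and then let $\delta\downarrow0$. The expected posterior Hellinger error of every sign summary tends to zero. Since $\|p-q\|_1\le2h(p,q)$, every bounded measurable $\psi$ satisfies
$$
\mathbb E\int\Big|\int\psi(y)\{\hat p(x,y)-p_0(x,y)\}\,dy\Big|\,dx\to0.
\tag{8}
$$
For functions $\hat g$ and $g$ of $x$, with $g$ bounded,
$$
\int p_0\min(1,|\hat g-g|)\le(1+\|g\|_\infty)\int|\hat p-p_0|+\int|\hat p\hat g-p_0g|,
\tag{9}
$$
where the densities are covariate marginals. Using (8) for $\psi$ and for the constant $1$ proves consistency in distribution.

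It remains to treat the mean. Let $Y'$ and $\eta'$ be the response and latent response mean of a new row under the posterior predictive. The urn and (7) give
$$
\mathbb E(\eta'^2\mid D)\le1+n^{-1}\sum_{i,j}Y_{ij}^2.
$$
Let $\psi_K$ clip to $[-K,K]$. The function $\eta\mapsto\eta-\mathbb E\psi_K(\eta+\sigma\xi)$ vanishes at zero. Its derivative is $\Pr(|\eta+\sigma\xi|\ge K)$, which is even and increases with $|\eta|$. Its absolute value is thus at most $|\eta|\Pr(|\eta+\sigma\xi|\ge K)$. By Cauchy–Schwarz,
$$
\mathbb E\int\Big|\hat p(x)\hat f(x)-\int\psi_K(y)\hat p(x,y)\,dy\Big|\,dx\le(1+\mathbb EY^2)^{1/2}\Pr(|Y'|\ge K)^{1/2}.
$$
By (8), the last probability tends to $\Pr(|Y|\ge K)$. Apply (8) to $\psi_K$ and let $K\to\infty$. This yields $\mathbb E\int|\hat p\hat f-p_0f|\to0$, and (9) completes the proof. ∎

### B.4 Proof of Proposition 4

(a) Choose $s\in(1,2]$ with $d(1-1/s)<\kappa$. Theorem 3 with $b=1$ and Lemmas 5 and 6 give (8), and then (9) applies.

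(b) Regard $(X_i,Y_{i1},\dots,Y_{ir})$ as a single row with a vector response. Its ordinary posterior is $\Pi_{\rm rep}$. Apply Theorem 3 with count one and a sign computed from $Y_{i1}$. The summary densities are those of Lemma 5, and the row divergence is at most $r\,\mathrm{KL}(p_0\|p_\theta)$. The argument of (a) applies.

For fixed $r$, the pairs $(X_i,\bar Y_i)$ are IID and have regression function $f$. They satisfy the assumptions of Section 3 with $rM$ in place of $M$. Theorem 1(a) with count one proves the second claim.

(c) Draw $\theta\sim\Pi$ and IID points $\tilde X_1,\tilde X_2,\dots$ from $p_\theta(x)$. Fix positive weights $w_k$ with sum one, and let $\Pi^\sharp$ be the law of $\sum_kw_k\delta_{\tilde X_k}(dx)\,p_\theta(dy\mid x)$.

In an IID sample from this distribution, two rows share covariates exactly when they select the same index $k$, almost surely. The pattern of ties is thus independent of $\theta$. Given the pattern, the distinct covariates are IID from $p_\theta(x)$, and the responses are conditionally independent. The likelihood of $\theta$ is therefore proportional to $L_XL_Y$, and a fresh query contributes $p_\theta(x)$ once. Without ties, this is the ordinary IID likelihood. ∎

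## C Collapse above the threshold

We prove Theorem 1(b). Constants do not depend on $m$ or $r$, and inequalities are for sufficiently large $n$. Write $|\tau|=\prod_k\tau_k$. The hypothesis implies $r\ge2$ eventually, so for some $c_0\in(0,1)$,
$$
g:=\frac d\kappa\Big(1-\frac1r\Big)\log n-\log m=\frac d\kappa\Big(1-\frac1r\Big)\Big(1-\frac1\Lambda\Big)\log n\ge4c_0\log n.
$$

### C.1 Typical tables

With probability tending to one, the following hold:

- $Y_{\max}:=\max_{i,j}|Y_{ij}|\le2M\log n$;
- $\sum_{i,j}Y_{ij}^2\le n\sqrt{\log n}$;
- every axis-parallel box $E$ contains at most $C(m|E|+\log n)$ sites.

The first two follow from a union bound and Markov's inequality.

For the third, there are at most $(2n)^d$ dyadic boxes in the cube with all sides at least $1/n$. The site count $N_E$ of such a box satisfies $\mathbb Ee^{N_E}\le e^{2mM|E|}$. A union bound gives $N_E\le2mM|E|+(d+1)\log(2n)$ for all of them, with probability at least $1-1/(2n)$. The part of any box $E$ inside the cube is covered by $2^d$ such boxes, each of volume at most $2^d(|E|+1/n)$. Since $m/n\le1$, the claim follows.

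We work on these events. Tile $\mathbb R^d$ by boxes with sides $\tau_1,\dots,\tau_d$ and a corner at $\mu$. The suprema of $\phi_\tau(\cdot-\mu)$ on the tiles sum to at most $C/|\tau|$. Hence, for all $\mu$ and $\tau$,
$$
\frac1m\sum_i\phi_\tau(X_i-\mu)\le C\Big(1+\frac{\log n}{m|\tau|}\Big).
$$
Integrate over $G$ and use the arithmetic–geometric mean inequality:
$$
L_X(\theta)^r\le\Big\{C\Big(1+\frac{\log n}{m|\tau|}\Big)\Big\}^n.
\tag{10}
$$

### C.2 Memorizing the sites has large evidence

Let $\mathcal Z=\int L\,d\Pi$ and $t=n^{-1/\kappa}$. Restrict to $\tau_k\in[t,2t]$ for all $k$ and $\sigma\in[1,2]$. This event has prior probability at least $e^{-Cn}$. The urn makes the classes coincide with the sites with probability
$$
\frac{\alpha^m\{(r-1)!\}^m}{\alpha(\alpha+1)\cdots(\alpha+n-1)}\ge e^{-Cn}m^{-n},
$$
because $(r-1)!\ge(r/e^2)^r$.

For site $i$, restrict its atom to $\|\mu-X_i\|_\infty\le t$ and $|\eta|\le1$. This set has base mass at least $ct^d$. On it, row $(i,j)$ has likelihood at least $ct^{-d}e^{-Y_{ij}^2}$. Therefore
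$$
\mathcal Z\ge e^{-Cn}m^{-n}t^{-d(n-m)}e^{-\sum Y_{ij}^2}=\exp\Big(ng-Cn-\sum_{i,j}Y_{ij}^2\Big)\ge n^{3c_0n}.
\tag{11}
$$

### C.3 The posterior kernels have small volume

For any fixed parameter set $A$,
$$
\mathbb E\Big\{\frac{\int_AL\,d\Pi}{\prod_{i,j}p_0(Y_{ij}\mid X_i)}\,\Big|\,X_1,\dots,X_m\Big\}\le\int_AL_X^r\,d\Pi.
$$
Since $p_0(y\mid x)\le M$, Markov's inequality shows that, with probability at least $1-e^{-n}$,
$$
\int_AL\,d\Pi\le(eM)^n\sup_AL_X^r.
\tag{12}
$$
Take $A=\{m|\tau|>n^{-c_0}\}$. By (10), the right side is at most $n^{2c_0n}$. By (11), $A$ has posterior mass at most $n^{-c_0n}$.

Next let $A'$ be the event that one of the $d+1$ bandwidths is below $n^{-2/\kappa}$. Gamma tails give $\Pi(A')\le Ce^{-\lambda n^2/2}$. Moreover, $L\le(\sigma|\tau|)^{-n}$, and
$$
\int(\sigma|\tau|)^{-2n}\,d\Pi=\Big\{\frac{\Gamma(a+2n/\kappa)}{\Gamma(a)\lambda^{2n/\kappa}}\Big\}^{d+1}\le n^{Cn}.
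$$
Cauchy–Schwarz gives $\int_{A'}L\,d\Pi\le1$.

Call the bandwidths *good* outside $A\cup A'$. They are good with posterior probability at least $1-2n^{-c_0n}$, and they then satisfy
$$
|\tau|\le n^{-c_0}/m,\qquad\sigma\ge n^{-2/\kappa},\qquad n^{-2/\kappa}\le\tau_k\le n^{2d/\kappa}.
\tag{13}
$$

### C.4 Occupied classes miss almost every fresh input

Put $K=\log^2n$, fix good bandwidths, and let $q$ be the $(d+1)$-dimensional kernel in (1). Consider a row $l=(i,j)$. Given the table and the other atoms, $\zeta_l$ has law proportional to
$$
q(Z_l-\zeta)\Big(\alpha H+\sum_{l'\ne l}\delta_{\zeta_{l'}}\Big)(d\zeta).
$$
The normalizer is at least $\alpha(q*H)(Z_l)$. If $|X_{ik}-\mu_k|>K\tau_k$ for some $k$, then
$$
\frac{q(Z_l-\zeta)}{(q*H)(Z_l)}\le e^{-K^2/2+|Z_l|^2/2}(1+\sigma^{-2})^{1/2}\prod_k(1+\tau_k^{-2})^{1/2}\le e^{-K^2/3},
$$
by (13) and the bound on $Y_{\max}$. Thus, except with conditional probability at most $(1+n/\alpha)e^{-K^2/3}$,
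$$
|X_{ik}-\mu_{lk}|\le K\tau_k\quad\text{for all }k.
\tag{14}
$$

The bandwidths are random, so we need one exceptional set that serves for all of them. Put $V=(2K)^dn^{-c_0}/m$ and
$$
U=\Big\{x\in[0,1]^d:\ \min_i\prod_k|x_k-X_{ik}|\le V\Big\}.
$$
The set $\{v\in[0,1]^d:\prod_kv_k\le V\}$ has volume $V\sum_{j<d}\log^j(1/V)/j!$. Hence
$$
|U|\le Cn^{-c_0}\log^{3d}n.
\tag{15}
$$

Suppose that the bandwidths are good, (14) holds, and $\|\xi\|_\infty\le K$. Then the point with coordinates $\mu_{lk}+\tau_k\xi_k$ lies in $U$ or outside the cube. Consequently, $W(x):=\sum_l\mathbb E\{\phi_\tau(x-\mu_l)\mid D\}$ satisfies
$$
\int_{[0,1]^d\setminus U}W\le n\big\{2n^{-c_0n}+(1+n/\alpha)e^{-K^2/3}+2de^{-K^2/2}\big\}\le e^{-K^2/4}.
\tag{16}
$$

### C.5 The prediction returns to the prior mean

Since $H$ is a centered product measure, the urn gives
$$
(n+\alpha)\hat p(x)=\alpha\,\mathbb E\Big\{\prod_k\phi_{\sqrt{1+\tau_k^2}}(x_k)\,\Big|\,D\Big\}+W(x),
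$$
$$
(n+\alpha)\hat p(x)\hat f(x)=\sum_l\mathbb E\{\eta_l\,\phi_\tau(x-\mu_l)\mid D\}.
$$
By (13), the first term in the first display is at least $n^{-C}$ on the cube. By (7) and the conditional independence of $\mu_l$ and $\eta_l$, the second display is at most $Y_{\max}W(x)$ in absolute value. Thus
$$
|\hat f(x)|\le Y_{\max}\min\{1,n^CW(x)\}.
$$
Combining this with (15) and (16) proves the first claim:
$$
\int\hat f^2p_0\le MY_{\max}^2\big(|U|+n^Ce^{-K^2/4}\big)\le n^{-c_0/2}.
$$

Finally, consider the prior $(1-\varepsilon)\Pi_0+\varepsilon\Pi$. Its prediction at $x$ is a convex combination of the predictions under $\Pi_0$ and $\Pi$, and the former is bounded. The argument for (12) gives $\int L\,d\Pi_0\le C^n$ with probability tending to one. On the cube, the weight of the $\Pi_0$ prediction is therefore at most
$$
\frac{C^{n+1}}{\varepsilon\,\mathcal Z\,\hat p(x)}\le n^{-c_0n},
$$
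by (11) and the lower bound on $\hat p(x)$. The same conclusion follows with $c=c_0/3$. ∎
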